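# A Sharp Limit on Extra Bernoulli Samples from a Hidden Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishing $k$ Bernoulli samples drawn from a hidden parameter can be far more private than publishing the parameter. We ask how much of this protection remains when further samples are drawn from the same parameter. Suppose $k$ samples in dimension $d$ are $\varepsilon$-differentially private. For a wide range of small $\varepsilon$, we show that neighboring databases remain indistinguishable for about $\frac4\pi k\sqrt{\log(1/\varepsilon)/d}$ extra samples, and can be told apart almost perfectly just beyond that point. For Rényi privacy of any fixed finite order, the constant is $2\sqrt2/\pi$. In particular, one extra sample can undo all privacy amplification exactly when $d$ is at least of order $k^2\log(1/\varepsilon)$.

## 1 Introduction

A model trained on sensitive data is often kept secret while samples from it are published. The randomness of sampling can then amplify the privacy of training. Imola and Chaudhuri (2021) introduced a simple setting for this effect: a black-box algorithm outputs $\theta\in[c,1-c]^d$, and $k$ samples from the product Bernoulli distribution with mean $\theta$ are released.

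A model that has been sampled once will usually be sampled again. Ordinarily, a composition theorem accounts for a second release. Imola and Chaudhuri point out that composition does not describe their setting, because all samples share one run of the algorithm. They bound the privacy of the samples in terms of the privacy of $\theta$. Such a bound cannot use the knowledge that the first $k$ samples were much more private than $\theta$.

This raises the following question. *If all we know is that $k$ samples are private, how many more can be released?* The best general answer we know of comes from sample amplification (Axelrod et al., 2020; 2022). It shows that $o(k/\sqrt d)$ extra samples are harmless, because they can be simulated. Simulation provably stops at the order $k/\sqrt d$, however strong the initial guarantee is.

We determine the answer, including its leading constant. First, in Section 3, we show that privacy persists beyond the range of simulation, by a factor of order $\sqrt{\log(1/\varepsilon)}$. Second, in Section 4, we construct an algorithm whose first $k$ samples satisfy pure differential privacy and which reveals a record as soon as that limit is passed. Third, in Section 5, we combine these results into a threshold for every Rényi order and show that amplification can disappear at once.

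## 2 Preliminaries

**Bernoulli Sampling.** Fix $0<c<\frac12$, and let $\mathcal A$ be the set of randomized algorithms with output in $[c,1-c]^d$. The process $B_k(\theta)$ returns $k$ independent samples from $\mathrm{Bern}(\theta_1)\otimes\dots\otimes\mathrm{Bern}(\theta_d)$. The algorithm $B_k(A)$ runs $A$ once and applies $B_k$ to its output.

**Privacy Measures.** For $1<\alpha\le\infty$, let $R_\alpha$ be the Rényi divergence, and let
$$\varepsilon_A(\alpha)=\sup_{D\sim D'}R_\alpha(A(D),A(D')),$$
where $D\sim D'$ are neighboring databases (Mironov, 2017). The case $\alpha=\infty$ is pure differential privacy. We write $r_\alpha(p)=R_\alpha(\mathrm{Bern}(p),\mathrm{Bern}(1-p))$.

**Definition 1** ($\mathrm{Adv}_m$). The advantage of an adversary who sees $m$ samples is
$$\mathrm{Adv}_m(A)=\sup_{D\sim D'}\mathrm{TV}\big(B_m(A(D)),B_m(A(D'))\big).$$

**Problem Setup.** We want the first point at which a guarantee for $k$ samples can fail to protect a record.

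**Definition 2** ($\mathrm{Extra}_{\alpha,k,d}$). Let $\mathrm{Extra}_{\alpha,k,d}(\varepsilon)$ be the least $j$ for which some $A\in\mathcal A$ has
$$\varepsilon_{B_k(A)}(\alpha)\le\varepsilon\quad\text{and}\quad \mathrm{Adv}_{k+j}(A)\ge\tfrac12 .$$

Our results are asymptotic. We measure the strength of the initial guarantee by a number $L$, and consider any sequence of triples $(k,d,L)$ with
$$L\to\infty,\qquad L\le\min(k,d)^{1/4},\qquad d\ge\log k. \tag{1}$$
The dimension may therefore be much smaller or much larger than $k$. Throughout,
$$\Delta=\frac4\pi\,k\sqrt{\frac Ld}.$$

## 3 Extra Sample Lower Bound

In this section, we show that every algorithm is safe for almost $\Delta$ extra samples.

To imitate $k+j$ samples, one can multiply the observed counts by $(k+j)/k$. The result has the right mean and too much variance. We add a dial $t$ that sets the excess variance. The settings $t\ge1$ are post-processings of the $k$ samples, so every test has a tiny advantage there. The setting $t=0$ matches $k+j$ real samples, but requires negative probabilities. Since the advantage of a fixed test is a polynomial in $t$, we can bound it at $t=0$ by analytic continuation.

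For $0<\lambda<1$, let $w_\lambda>0$ solve $1-w\arctan(1/w)=\lambda$, and put
$$E(\lambda)=\frac2\pi\big(\arctan w_\lambda-\lambda w_\lambda\big).$$
This exponent is positive. It tends to $1$ as $\lambda\to0$ and to $0$ as $\lambda\to1$.

**Theorem 1.** *Assume (1) and fix $0<\lambda<1$. If $A\in\mathcal A$ has $\mathrm{Adv}_k(A)\le e^{-L}$ and $0\le j\le\lambda\Delta-2/c$, then*
$$\mathrm{Adv}_{k+j}(A)\le e^{-(E(\lambda)-o(1))L}+\min(k,d)^{-1/5}.$$

The $o(1)$ term does not depend on $A$, and $A$ itself need not be private.

## 4 Extra Sample Upper Bound

We now show that $\Delta$ cannot be improved, even if the first $k$ samples satisfy pure differential privacy.

We start from a wiretap code (Wyner, 1975). The algorithm outputs a random codeword whose label is a sensitive bit. The codebook is sized so that $k+j$ samples identify the codeword and $k$ samples usually do not. This leaves two problems. The $k$ samples occasionally land close enough to the codeword to reveal it, which costs a constant factor. Moreover, pure privacy must hold at every outcome, however unlikely.

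We therefore blur each codeword by a random amount and sometimes use the wrong label. These choices are arranged so that the evidence for the two labels nearly cancels close to the codeword. A small mass of data-independent decoys hides what remains.

**Theorem 2.** *Assume (1), fix $\lambda>1$, and let $j=\lceil\lambda\Delta\rceil$. There are algorithms $A\in\mathcal A$ with*
$$\varepsilon_{B_k(A)}(\infty)=o(e^{-L})\qquad\text{and}\qquad\mathrm{Adv}_{k+j}(A)\to1.$$

## 5 Consequences of the Bounds

### 5.1 The Threshold at Every Order

**Theorem 3.** *Fix $1<\alpha\le\infty$. Let $L=\log(1/\varepsilon)$ if $\alpha=\infty$, and let $L=\frac12\log(1/\varepsilon)$ otherwise. Under (1),*
$$(1-o(1))\Delta-2/c\ \le\ \mathrm{Extra}_{\alpha,k,d}(\varepsilon)\ \le\ (1+o(1))\Delta+1.$$

The leading term does not depend on $c$, and it is the same for all finite $\alpha$. It is also unchanged if $\frac12$ in Definition 2 is replaced by any constant in $(0,1)$.

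### 5.2 Cases Where Amplification Disappears

The same threshold applies when the parameter is itself private, as Imola and Chaudhuri assume.

**Theorem 4.** *Fix $1<\alpha<\infty$ and $0<p<\frac12$.*

1. *In the setting of Theorem 1, suppose $\varepsilon_A(\alpha')$ is bounded for some fixed $\alpha'>\alpha$. Then $\varepsilon_{B_{k+j}(A)}(\alpha)\to0$.*
2. *In the setting of Theorem 2, there are $\log\frac{1-p}{p}$-differentially private algorithms $A\in\mathcal A$ with*
$$\varepsilon_A(\alpha)\le r_\alpha(p),\qquad \varepsilon_{B_k(A)}(\infty)\le e^{-L},\qquad \varepsilon_{B_{k+j}(A)}(\alpha)\to r_\alpha(p).$$

In the second case, $k$ samples reveal almost nothing, while $k+j$ samples are asymptotically no more private than $\theta$.

The case $j=1$ is of particular interest. For any fixed $\gamma>0$, one extra sample can remove all amplification when $d\ge(16/\pi^2+\gamma)k^2L$. One extra sample is always safe when $d\le(16/\pi^2-\gamma)(1+2/c)^{-2}k^2L$.

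## 6 Conclusion

We have found how far a privacy guarantee for $k$ Bernoulli samples extends to further samples from the same parameter. Some questions remain. The additive term $2/c$ leaves a constant-factor gap in the critical dimension for one extra sample. We do not show that $E(\lambda)$ is optimal below the threshold, and the algorithm of Theorem 2 is not efficient. It would also be useful to treat larger $L$. Some upper limit on $L$ is necessary: for $d=1$, two mutually singular distributions with the same first $k$ moments give $\varepsilon=0$, yet finitely many samples distinguish them.

## Overview

Appendix A discusses earlier work and the sources of our techniques. Appendix B proves the four theorems, with each proof followed by the lemmas it uses.

## A Related Work

Three lines of work are close to ours. The first is amplification by post-processing (Balle et al., 2019; Imola and Chaudhuri, 2021), which passes from the privacy of a parameter to that of its samples. Dependence on the release size has also been studied for particular training procedures (Pierquin et al., 2025; 2026; arXiv:2612.18601). We pass from one release size to a larger one, for an arbitrary procedure.

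The second is sample amplification. The procedure of Axelrod et al. (2022) for product families gives $\mathrm{Adv}_{k+j}\le\mathrm{Adv}_k+O(j\sqrt d/k)$, and they show that the order $k/\sqrt d$ is optimal for simulation. We borrow their idea of rescaling a sufficient statistic. Bounded indistinguishability (Bogdanov et al., 2016) asks a related question about small and large sets of bits.

The third is wiretap coding. Our problem is a one-bit wiretap problem of blocklength $d$, in which both channels change with $d$ and approach each other. Yang et al. (2019) give second-order bounds for a fixed channel under total variation secrecy. Formally substituting our parameters into their achievability bound suggests the constant $2$ in place of $4/\pi$, without pure privacy. Their converse suggests only $j\gtrsim k/d$. Random labeling and threshold decoding are standard in this literature.

Our analytic tools are classical. Theorem 1 uses a harmonic measure estimate, and Lemma 2 uses an outer function as in Wiener's prediction theory. Polyanskiy et al. (2017) apply related complex analysis to mixtures. Identity (6) is the Hubbard–Stratonovich representation of the Curie–Weiss model.

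## B Proofs

Inequalities are asserted for all sufficiently late terms of the sequence (1). Constants may depend on $c$, $\lambda$, and other quantities declared fixed. We write $\|\cdot\|$ for the $L^1$ norm of a signed or complex measure. We write $\phi_v$ for the $\mathcal N(0,v)$ density, and $\phi=\phi_1$.

### B.1 Proof of Theorem 1

Put $m=k+j$, $J=\lambda\Delta$ and $\eta=J/k$. Then $d\eta^2/4=4\lambda^2L/\pi^2$. Since $J\ge2/c>4$, we have $d\le k^3$. The counts of ones are sufficient, so we identify $B_n(\theta)$ with $\bigotimes_i b_{n,\theta_i}$, where $b_{n,\theta_i}$ is the binomial mass function.

Let $P,Q$ be the output laws of $A$ on neighboring databases. Choose $\varphi:\mathbb Z^d\to\{\pm\frac12\}$ whose means under $B_m(P)$ and $B_m(Q)$ differ by their total variation distance. Fix $T>1$, take $p_{t,\theta}$ from Lemma 1, and define the polynomial
$$F(t)=\int\sum_{y\in\mathbb Z^d}\varphi(y)\prod_{i=1}^d p_{t,\theta_i}(y_i)\,(P-Q)(d\theta).$$
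Data processing and Lemma 1(a) give, respectively,
$$\log|F(t)|\le-L\qquad(1\le t\le T), \tag{2}$$
$$\log|F(t)|\le\frac{4\lambda^2}{\pi^2}L(\operatorname{Im}t)^2+o(L)(1+|t|)^3\qquad(t\in\mathbb C). \tag{3}$$
By Lemma 1(b), $\mathrm{TV}(B_m(P),B_m(Q))\le|F(0)|+\min(k,d)^{-1/5}$. It remains to bound $F(0)$.

For $\operatorname{Re}w>0$, define
$$\Psi(w)=1-w\arctan\frac1w=\int_0^1\frac{u^2\,du}{w^2+u^2},\qquad t(w)=1-\frac{\Psi(w)}\lambda .$$
On the positive axis, $\Psi$ decreases from $1$ to $0$. Hence $w_\lambda$ is well defined and $t(w_\lambda)=0$. On the boundary $w=i\xi$ there are two cases.

- If $|\xi|>1$, then $\Psi(i\xi)<0$. Thus $t(i\xi)$ is real and exceeds $1$.
- If $|\xi|<1$, then $\Psi(i\xi)=1-\xi\operatorname{artanh}\xi-i\pi\xi/2$. The first term of (3) then equals $L\xi^2$.

The function $t(w)$ is bounded apart from logarithmic singularities at $\pm i$. After a conformal map to the disc, $F\circ t$ therefore lies in the Hardy space $H^1$. The Poisson–Jensen inequality gives
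$$\log|F(0)|\le\int_{\mathbb R}\log|F(t(i\xi))|\,\frac{w_\lambda\,d\xi}{\pi(w_\lambda^2+\xi^2)}.$$

Under this Poisson measure, $\{|\xi|>1\}$ has mass $\frac2\pi\arctan w_\lambda$. The integral of $\xi^2$ over $\{|\xi|<1\}$ is $\frac2\pi w_\lambda\Psi(w_\lambda)=\frac2\pi\lambda w_\lambda$. The function $(1+|t(i\xi)|)^3$ is integrable.

Let $\delta_T$ be the mass of $\{|\xi|>1:\ t(i\xi)>T\}$. Using (2) where $|\xi|>1$ and $t(i\xi)\le T$, and (3) elsewhere, we obtain
$$\log|F(0)|\le-\big(E(\lambda)-\delta_T-o(1)\big)L.$$
Since $\delta_T\to0$ as $T\to\infty$, the theorem follows. Finally, $E(\lambda)>0$ because
$$\arctan w=\int_0^1\frac{w\,du}{1+w^2u^2}>\int_0^1\frac{w\,du}{1+w^2/u^2}=w\Psi(w).\qquad\square$$

**Lemma 1.** *There are complex kernels $U_t$ from $\{0,\dots,k\}$ to a finite subset of $\mathbb Z$ that are affine in $t\in\mathbb C$ and Markov for $1\le t\le T$. Uniformly over parameters in $[c,1-c]$, the measures $p_{t,\theta}=b_{k,\theta}U_t$ satisfy:*

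*(a) $\|p_{t,\theta}\|\le1+\frac{\eta^2}4(\operatorname{Im}t)^2+o(\eta^2)(1+|t|)^3$, uniformly in $t\in\mathbb C$;*

*(b) $\big\|\bigotimes_i p_{0,\theta_i}-\bigotimes_i b_{m,\theta_i}\big\|\le\min(k,d)^{-1/5}$.*

*Proof.* Let $q=m/k$, $v(u)=u(1-u)$ and $\kappa=\eta+k^{-1/2}$. The notation $\tilde O$ hides powers of $\log d$. Since $d\le k^3$, we have $\kappa=O(d^{-1/6})$.

*The kernels.* Let $\chi$ be the density of a sum of four independent uniform variables, one on $[-\frac12,\frac12]$ and three on $[-\frac q2,\frac q2]$. It is supported in $[-3,3]$ and has variance $s_0\le\frac12$. Its Fourier transform vanishes at the nonzero points of $2\pi\mathbb Z$, and to third order at those of $(2\pi/q)\mathbb Z$.

By Poisson summation, $\sum_{y\in\mathbb Z}\chi(y-u)=1$ for all $u$. Likewise, $q\sum_n(qn-y)^r\chi(y-qn)$ equals $1,0,s_0$ for $r=0,1,2$. Taylor's theorem then gives
$$\mathcal Sf(y):=q\sum_nf(qn)\chi(y-qn)=f(y)+\frac{s_0}2f''(y)+O\Big(\sup_{[y-3,y+3]}|f'''|\Big). \tag{4}$$

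Let $\tau_t(u)=(tJ-j)v(u)-s_0$ on $[\frac c2,1-\frac c2]$, and let $\tau_t=0$ elsewhere. Put $h=\lceil\sqrt{TJ}\rceil$ and
$$D_hf(y)=\frac{f(y+h)-2f(y)+f(y-h)}{h^2}.$$
Define
$$U_t(n,y)=\chi(y-qn)+\tfrac12\tau_t(n/k)\,D_h\chi(y-qn).$$
Every row sums to $1$. On $[\frac c2,1-\frac c2]$ we have $(J-j)v\ge\frac2c\cdot\frac{3c}8>s_0$. Hence $0\le\tau_t\le h^2$ for $1\le t\le T$, and $U_t$ is Markov for these $t$.

*A local expansion.* Fix $\theta$ and write $v=v(\theta)$ and $x=(y-m\theta)/\sqrt{mv}$. Call $y$ central if $|x|\le\log d$. Extend the binomial mass function to real arguments by the Gamma function, and put $g(y)=q^{-1}b_{k,\theta}(y/q)$.

For $|x|\le2\log d$, the standard expansions of the derivatives of $\log\Gamma$ give
$$(\log g)'=\frac{-x+\tilde O(\kappa)}{\sqrt{kv}},\qquad(\log g)''=\frac{-1+\tilde O(\kappa)}{kv},\qquad(\log g)^{(r)}=O(k^{1-r})\quad(r=3,4).$$
Thus $g^{(r)}=\tilde O(k^{-r/2})g$ for $r\le4$, and
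$$g''=\frac{x^2-1+\tilde O(\kappa)}{kv}\,g.$$
Since $h^2\asymp J=\eta k$, the function $g$ changes by a factor $1+o(1)$ within distance $h+3$ of a central point.

Take $t\in\{0,1\}$ and $f(y)=\tau_t(y/m)g(y)$. At central points, $p_{t,\theta}=\mathcal Sg+\frac12D_h\mathcal Sf$. Near these points, $f^{(r)}=\tilde O(Jk^{-r/2})g$ for $r\le4$. By (4),
$$D_h\mathcal Sf=f''+\tilde O\big(h^2Jk^{-2}+h^{-2}Jk^{-3/2}\big)g=\tau_t(\theta)g''+\tilde O(\eta\kappa)g .$$
Applying (4) to $g$ as well gives
$$\frac{p_{t,\theta}(y)}{g(y)}=1+\frac{tJ-j}{2k}(x^2-1)+\tilde O(\eta\kappa).$$

For $u$ bounded away from $0$ and $1$, Stirling's formula reads
$$b_{n,\theta}(nu)=(2\pi nv(u))^{-1/2}\exp\Big(-n\,\mathrm{KL}(u,\theta)+\frac{1-1/v(u)}{12n}+O(n^{-3})\Big).$$
Using it with $u=y/m$ and $n=k,m$ yields
$$\frac{g(y)}{b_{m,\theta}(y)}=q^{-1/2}e^{j\,\mathrm{KL}(u,\theta)+O(\eta/k)}=1+\frac j{2k}(x^2-1)+\tilde O(\eta\kappa).$$
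Write $p_{t,\theta}=b_{m,\theta}(1+e_t)$ at central points. Since $e_t$ is affine in $t$, the last estimates give, for all complex $t$,
$$e_t=\frac{t\eta}2(x^2-1)+\tilde O(\eta\kappa)(1+|t|). \tag{5}$$
Set $e_t=0$ at all other points.

The rows of $U_0$ and $U_1$ have bounded norm and are supported within $h+3=o(\sqrt k)$ of $qn$. By Hoeffding's inequality, the noncentral points have mass $e^{-\Omega(\log^2d)}$ under $b_{m,\theta}$, $|p_{0,\theta}|$ and $|p_{1,\theta}|$. Taking expectations under $b_{m,\theta}$, we conclude that both $|\mathbb Ee_t|$ and $\|p_{t,\theta}-b_{m,\theta}(1+e_t)\|$ are at most $(1+|t|)d^{-10}$.

*Part (a).* Every complex number $e$ satisfies
$$|1+e|\le1+\operatorname{Re}e+\tfrac12(\operatorname{Im}e)^2+O(|e|^3).$$
We have $\operatorname{Im}e_t=(e_1-e_0)\operatorname{Im}t$. By (5) and $\mathbb E(x^2-1)^2\to2$, we get $\mathbb E(e_1-e_0)^2\le(\frac12+o(1))\eta^2$. Also $\mathbb E|e_t|^3=\tilde O(\eta^3)(1+|t|)^3$ and $d^{-10}=o(\eta^2)$. This proves (a).

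*Part (b).* Replacing each $p_{0,\theta_i}$ by $b_{m,\theta_i}(1+e_{0,i})$ changes the product by $O(d^{-9})$ in norm. By independence and (5),
$$\mathbb E\Big(\prod_i(1+e_{0,i})-1\Big)^2=\prod_i\mathbb E(1+e_{0,i})^2-2\prod_i\mathbb E(1+e_{0,i})+1=\tilde O(d\eta^2\kappa^2)+O(d^{-9}).$$
By Cauchy–Schwarz, the norm in (b) is $\tilde O(L/\sqrt d+\sqrt{L/k})$. By (1), this is $\tilde O(\min(k,d)^{-1/4})$. Since $\log d\le3\log\min(k,d)$, part (b) follows. $\square$

### B.2 Proof of Theorem 2

We may assume $d\le k^3$. Otherwise we use only $k^3$ coordinates and fix the rest, and $j=1$ in both dimensions.

Fix $\beta\in(\frac12,1)$ and $\gamma\in(0,1)$ with $\lambda(2\beta^2-\beta)>1+3\gamma$. In this subsection, put
$$\eta=j/k,\qquad a=\sqrt{2L},\qquad\Lambda=\tfrac2\pi\sqrt{Ld},\qquad y_0=(1+\gamma)\tfrac{2a}\pi .$$
Then $\eta\to0$, $d\eta\ge2\lambda\Lambda$, and $L+\log d=o(\Lambda)$. Take $K,\sigma,\rho$ from Lemma 2.

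**Step 1: blurring one coordinate.** Parametrize a coin by $\theta=\frac12(1+\tanh(\omega/\sqrt k))$. The allowed parameters form the cube $[-R\sqrt k,R\sqrt k]^d$, where $R=\operatorname{artanh}(1-2c)$.

Write each flip as $\pm1$, and let $z$ be the sum of $k$ flips divided by $\sqrt k$. This statistic is sufficient, satisfies $|z|\le\sqrt k$, and has mass function
$$b_\omega(z)=b_0(z)e^{\omega z}/\mathrm{ch}(\omega),\qquad \mathrm{ch}(\omega)=\cosh^k(\omega/\sqrt k)\le e^{\omega^2/2}.$$
For a measure $\mu$ on parameters, in one or $d$ dimensions, write $B\mu=\int b_\omega\,\mu(d\omega)$.

For $x\in\mathbb R$ and $0<t\le1$, define the probability measure
$$\nu_{x,t}(d\omega)\propto\exp\Big(-\frac{(\omega-(1-t)x)^2}{2\beta t}\Big)\mathrm{ch}(\omega)\,d\omega,$$
and let $\nu_{x,0}=\delta_x$. Completing the square gives the law of $z$ and the posterior of $\omega$:
$$B\nu_{x,t}(z)\propto b_0(z)e^{(1-t)xz+\beta tz^2/2},\qquad\omega\mid z\sim\mathcal N\big((1-t)x+\beta tz,\ \beta t\big). \tag{6}$$
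The measure $\Pi=\nu_{x,1}$ does not depend on $x$. Put $\imath(x,z)=\log(b_x(z)/B\Pi(z))$. Then (6) says that $B\nu_{x,t}\propto b_xe^{-t\imath(x,\cdot)}$.

**Step 2: codewords.** For $\mathbf x\in\mathbb R^d$, let $\ell_{\mathbf x}(\mathbf z)=\sum_i\imath(x_i,z_i)$. Let $I_{\mathbf x}$ and $V_{\mathbf x}$ be its mean and variance under $b_{\mathbf x}$. Let $I$ and $V$ be their averages over $\mathbf x\sim\Pi^d$. Call $\mathbf x$ good if
$$|I_{\mathbf x}-I|,\ |V_{\mathbf x}-V|\le L^{1/4}\sqrt d,\qquad\sum_i(1+|x_i|)^6\le Cd,\qquad\max_i|x_i|\le\frac{R\sqrt k}{16}.$$
For a large constant $C$, Lemma 3, Chebyshev's inequality and a union bound show that $\mathbf x\sim\Pi^d$ is good with probability $1-o(1)$. Lemma 3 also gives $I\asymp d$ and, for good $\mathbf x$, $d/4\le V_{\mathbf x}\le d/2$.

For good $\mathbf x$, put
$$S=\frac{\ell_{\mathbf x}-I_{\mathbf x}}{\sqrt{V_{\mathbf x}}},\qquad Y=S+(K+1)a,\qquad I_0=I-(K+1)a\sqrt V.$$
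Uniformly in $\mathbf x$ and $\mathbf z$,
$$\ell_{\mathbf x}=I_0+\sqrt{V_{\mathbf x}}\,Y+o(\Lambda). \tag{7}$$

For $|u|\le Ka$, set $s=(K+1)a-u$ and $t=s/\sqrt{V_{\mathbf x}}$, so that $0<t=o(1)$. Let $\bar\nu_{\mathbf x,u}=\bigotimes_i\nu_{x_i,t}$. By Step 1,
$$B\bar\nu_{\mathbf x,u}=b_{\mathbf x}e^{-sS-\psi(s)},\qquad\psi(s)=\log\mathbb E_{b_{\mathbf x}}e^{-sS}.$$
We have $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. Up to sign, $\psi'''$ is a third central moment under the tilted law. Lemma 3(a) therefore gives $\psi'''=O(d^{-1/2})$ on $[0,\frac12\sqrt{V_{\mathbf x}}]$. Since $a^3=o(\sqrt d)$,
$$\psi(s)=s^2/2+o(1),\qquad\psi'(s)=s+o(1),\qquad\psi''(s)=1+o(1). \tag{8}$$

Let $\mu_{\mathbf x,u}$ be $e^{\psi(s)-s^2/2}\bar\nu_{\mathbf x,u}$ restricted to the allowed cube. For every $\mathbf z$, each posterior mean in (6) has modulus at most $R\sqrt k/2$. The posterior probability of leaving the cube is thus at most $2de^{-R^2k/(8t)}\le e^{-k}$. It follows that $\|\mu_{\mathbf x,u}-\bar\nu_{\mathbf x,u}\|=o(1)$ and
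$$B\mu_{\mathbf x,u}=(1-\zeta)\,b_{\mathbf x}e^{-sS-s^2/2}=(1-\zeta)\,\frac{b_{\mathbf x}}{\phi(S)}\,\phi(Y-u), \tag{9}$$
where $0\le\zeta=\zeta(\mathbf x,u,\mathbf z)\le e^{-k}$.

**Step 3: the algorithm.** Let $N=\lceil\exp(I_0+(1+2\gamma)\Lambda)\rceil$. Draw independent codewords $\mathbf x_1,\dots,\mathbf x_N$ from $\Pi^d$ conditioned on being good. Draw independent uniform signs $h_1,\dots,h_N$.

For a signed measure $\tau$ on $[-Ka,Ka]$, write $\tau^+$ for its positive part and $\mu_n[\tau]=\int\mu_{\mathbf x_n,u}\,\tau(du)$. Define
$$M_\pm=\frac1N\sum_n\mu_n\big[(\pm h_n\sigma)^+\big].$$
Then
$$M_+-M_-=\frac1N\sum_nh_n\mu_n[\sigma],\qquad M:=M_++M_-=\frac1N\sum_n\mu_n[|\sigma|].$$

The decoy measure is $Z=Z_1+Z_2+Z_3$, where:

- $Z_1=\frac1N\sum_n\mu_n[\rho]$;
- $Z_2$ is $L^{-1}\Pi^d$ restricted to the cube;
- $Z_3$ is obtained from $L^{-1}M$ by resetting one uniformly chosen coordinate to a uniform element of $\{\pm R\sqrt k/2\}$.

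We have $\|M\|\to1$ and $\|Z\|\to0$. Let $P_\pm$ be $M_\pm+Z$ normalized to mass one. The algorithm $A$ samples from $P_+$ if a designated record is in the database, and from $P_-$ otherwise.

**Step 4: $k$ samples are private.** Fix any good codewords. We claim that, with probability $1-o(1)$ over the signs,
$$|BM_+-BM_-|\le o(e^{-L})\,(BM+BZ)\qquad\text{at every }\mathbf z. \tag{10}$$
Given (10), the ratio of $B(M_++Z)$ to $B(M_-+Z)$ is $1+o(e^{-L})$ everywhere. The same then holds for their total masses, so $\varepsilon_{B_k(A)}(\infty)=o(e^{-L})$.

Suppose first that $|z_i|\ge R\sqrt k/2$ for some $i$. The measure $M$ is a mixture of product measures. The normalizing constant in (6) is at least $1$ by Jensen's inequality. In each product, the normalized $i$th factor therefore gives $z_i$ probability at most
$$2b_0(z_i)e^{|x_i||z_i|+tz_i^2/2}\le2b_0(z_i)e^{R\sqrt k|z_i|/8}.$$
The reset value with the sign of $z_i$ gives it probability at least
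$$b_0(z_i)e^{R\sqrt k|z_i|/2-R^2k/8}\ge b_0(z_i)e^{R\sqrt k|z_i|/4}.$$
Hence $BZ_3\ge(4dL)^{-1}e^{R^2k/16}BM\ge e^{2L}BM$, and (10) holds at $\mathbf z$.

Now suppose that all $|z_i|<R\sqrt k/2$, and write $r=B\Pi^d$. The posterior formula (6) with $t=1$ gives $BZ_2\ge r/(2L)$. Call $n$ *near* if the value of $Y$ at $(\mathbf x_n,\mathbf z)$ is at least $y_0$, and *far* otherwise.

For near $n$, equation (9) and Lemma 2(b) give
$$|B\mu_n[\sigma]|\le o(e^{-L})\,B\mu_n[\rho]+2e^{-k}B\mu_n[|\sigma|].$$
The near codewords thus contribute at most $o(e^{-L})(BZ_1+BM)$ to the left side of (10).

For far $n$, equation (9) gives $B\mu_{\mathbf x_n,u}/r\le\exp(\ell_{\mathbf x_n}-sS)$. This exponent increases with $Y$, because $s<\sqrt{V_{\mathbf x_n}}$. At $Y=y_0$ we have $sS=O(L)$, so by (7) the exponent is at most $I_0+(1+\gamma)\Lambda+o(\Lambda)$. Consequently,
$$B\mu_n[|\sigma|]\le Ne^{-\gamma\Lambda/2}r,\qquad\text{and}\qquad\frac1{N^2}\sum_{n\text{ far}}(B\mu_n[\sigma])^2\le e^{-\gamma\Lambda/2}\,r\,BM .$$

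Apply Hoeffding's inequality to the signs, with a union bound over the $(k+1)^d$ values of $\mathbf z$. With probability $1-o(1)$, at every $\mathbf z$ under consideration,
$$\Big|\frac1N\sum_{n\text{ far}}h_nB\mu_n[\sigma]\Big|^2\le4d\log(k+1)\,e^{-\gamma\Lambda/2}\,r\,BM\le8Ld\log(k+1)\,e^{-\gamma\Lambda/2}\,BZ_2\,BM.$$
The coefficient on the right is $o(e^{-2L})$, because $\log k\le d$ and $L+\log d=o(\Lambda)$. This proves (10).

**Step 5: $k+j$ samples identify the codeword.** Let $\Gamma$ be the Gaussian law of Lemma 2, conditioned on $[-Ka,Ka]$. Consider the experiment that draws $n$ uniformly, then $u\sim\Gamma$, then a parameter from $\bar\nu_{\mathbf x_n,u}$.

Let $z_i'$ be the sum of the $j$ extra flips in coordinate $i$, divided by $\sqrt k$. Put $w_i=z_i'-\eta\beta z_i$. Give a candidate codeword $\mathbf x$ the score
$$\Sigma(\mathbf x)=\ell_{\mathbf x}(\mathbf z)+\sum_iG_i,\qquad G_i=(x_i-\beta z_i)w_i-\tfrac\beta2w_i^2 .$$
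The decoder outputs a codeword whose score exceeds $I_0+(1+3\gamma)\Lambda$.

By (6), $e^{\imath(x,z)}\Pi(dx)$ is the law $\mathcal N(\beta z,\beta)$. Hence $\int e^{\Sigma}\,d\Pi^d=1$ for every observation. Each wrong codeword is independent of the observation and has density at most $2$ with respect to $\Pi^d$. By Markov's inequality, some wrong codeword passes with probability at most $2Ne^{-I_0-(1+3\gamma)\Lambda}=o(1)$.

For the true codeword, (8) shows that $Y$ has conditional mean $u+o(1)$ and conditional variance $1+o(1)$. Thus $Y$ is bounded in probability, and (7) gives $\ell_{\mathbf x_n}=I_0+o_P(\Lambda)$.

Given $\mathbf x_n$ and $u$, the $G_i$ are independent. By Lemma 3(c), their sum has variance $O(d\eta)$ and mean at least
$$d\eta\big(\beta^2-\beta/2-o(1)\big)\ge\big(\lambda(2\beta^2-\beta)-o(1)\big)\Lambda .$$
Since $d\eta\to\infty$, Chebyshev's inequality and the choice of $\beta,\gamma$ show that the true codeword passes with probability $1-o(1)$.

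Fix codewords for which the decoding error, averaged over $n$, is $o(1)$. Then fix signs for which (10) holds and each sign has frequency $\frac12+o(1)$. By Lemma 2(a) and $\|Z\|\to0$, the law $P_\pm$ is within $o(1)$ in total variation of the parameter law of our experiment conditioned on $h_n=\pm1$. The sign of the decoded codeword therefore distinguishes $P_+$ from $P_-$ with error $o(1)$. $\square$

**Lemma 2.** *Fix $0<\gamma<1$. Let $a=\sqrt{2L}\to\infty$ and $y_0=(1+\gamma)2a/\pi$. For a constant $K$, there are a real signed measure $\sigma$ and a positive measure $\rho$ on $[-Ka,Ka]$ such that:*

*(a) $\sigma$ converges in norm to a fixed centered Gaussian law, and $\|\rho\|\to0$;*

*(b) $|(\sigma*\phi)(y)|\le o(e^{-L})\,(\rho*\phi)(y)$, uniformly over $y\ge y_0$.*

*Proof.* For $\operatorname{Re}w>0$, let
$$W(w)=\frac1{2\pi}\int_{-1}^1\frac{1-\xi^2}{w-i\xi}\,d\xi=\frac1\pi\Big((1+w^2)\arctan\frac1w-w\Big).$$
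This function is analytic, bounded, and continuous up to the boundary. It satisfies
$$\operatorname{Re}W(i\xi)=\tfrac12(1-\xi^2)_+,\qquad W(w)=\tfrac12-\tfrac2\pi w+\tfrac12w^2+O(|w|^3)\quad(w\to0).$$
Its derivative is $-\frac2\pi\Psi$, with $\Psi$ as in the proof of Theorem 1. This is why the two constants agree.

Put $y_1=2a/\pi$ and $H(w)=(1+w/a)^{-2}\exp\big(a^2W(w/a)-a^2/2\big)$. Then, for each real $\xi$,
$$|H(i\xi)|=\frac{e^{-\min(\xi^2,a^2)/2}}{1+\xi^2/a^2},\qquad H(i\xi)e^{i\xi y_1}\to e^{-\xi^2/2}.$$
Closing the contour in the right half-plane shows that $\int_{\mathbb R}H(i\xi)e^{-i\xi y}\,d\xi=0$ for $y\ge0$.

Let $v=1/(1+\gamma)$, and define the real function
$$f(u)=\frac1{2\pi}\int_{-a}^aH(i\xi)\,e^{v\xi^2/2}\,e^{-i\xi(u-y_1)}\,d\xi .$$
The integrand is dominated by $e^{-(1-v)\xi^2/2}$, so $f\to\phi_{1-v}$ uniformly. For $y\ge y_1$, the vanishing integral gives
$$|(f*\phi_v)(y)|=\frac1{2\pi}\Big|\int_{|\xi|>a}H(i\xi)e^{-i\xi(y-y_1)}\,d\xi\Big|\le ae^{-L}.$$

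Let $\sigma_0$ have density $C_\gamma f(u)e^{-\gamma u^2/2}$, where $C_\gamma$ makes $C_\gamma\phi_{1-v}(u)e^{-\gamma u^2/2}$ a probability density. Then $\sigma_0$ converges in norm to that Gaussian law. Completing the square gives
$$(\sigma_0*\phi)(y)=C_\gamma\sqrt v\,e^{-\gamma vy^2/2}\,(f*\phi_v)(vy).$$
For $y\ge y_0=y_1/v$, this is $O(ae^{-L-4\gamma L/\pi^2})$.

Let $K_0=\sqrt{2/\gamma}$, and let $\sigma$ be $\sigma_0$ restricted to $[-K_0a,K_0a]$. The discarded part has norm $O(e^{-2L})$. Since $4/\pi^2>1/3$,
$$|(\sigma*\phi)(y)|\le e^{-(1+\gamma/3)L}\qquad(y\ge y_0).$$

Put $K=K_0+2$ and $\rho=e^{-\gamma L/4}\big(\mathrm{Leb}_{[0,Ka]}+\delta_{Ka}\big)$. Part (a) holds. For $y_0\le y\le Ka$, part (b) follows from $(\rho*\phi)(y)\ge\frac13e^{-\gamma L/4}$. For $y\ge Ka$, it follows from
$$|(\sigma*\phi)(y)|\le2\phi(y-K_0a)\le2e^{-4L}\phi(y-Ka).\qquad\square$$

**Lemma 3.** *Let $x\in\mathbb R$, $0\le t\le\frac12$ and $\omega\sim\nu_{x,t}$. Define $z,z',w,G$ for one coordinate as above, and write $\langle x\rangle=1+|x|$.*

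*(a) For each fixed $p\ge1$, $\mathbb E|\imath(x,z)|^p=O(\langle x\rangle^{2p})$.*

*(b) The density of $\Pi$ is $O(e^{-(1/\beta-1)x^2/2})$. If $x\sim\Pi$ and $t=0$, then*
$$\mathbb E\,\imath\to\tfrac12\log\tfrac1{1-\beta},\qquad\mathbb E\operatorname{Var}(\imath\mid x)\to\beta-\tfrac{\beta^2}2\in(\tfrac14,\tfrac12).$$

*(c) $\mathbb EG\ge\eta\big(\beta^2-\beta/2-O(\sqrt t+\eta+1/k)\langle x\rangle^4\big)$ and $\mathbb EG^2=O(\eta\langle x\rangle^4)$.*

*Proof.* Put $\bar z=\mathbb E[z\mid\omega]=\sqrt k\tanh(\omega/\sqrt k)$. Then $|\bar z|\le|\omega|$ and $|\bar z-\omega|\le|\omega|^3/k$. Given $\omega$, the variables $z-\bar z$ and $z'-\eta\bar z$ are independent and sub-Gaussian, with variance proxies $1$ and $\eta$.

For $t>0$, the log-density of $\nu_{x,t}$ has second derivative at most $1-1/(\beta t)\le-1/(2t)$. Its mode satisfies $\omega^*=(1-t)x+\beta t\bar z(\omega^*)$, so $|\omega^*|\le|x|$ and $|\omega^*-x|\le2t|x|$. The ratio of its density to that of $\mathcal N(\omega^*,2t)$ is nonincreasing away from $\omega^*$ on each side. Hence
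$$\mathbb E|\omega-x|^p=O(t^{p/2}\langle x\rangle^p),\qquad\mathbb E|z|^p=O(\langle x\rangle^p),\qquad\mathbb E|w|^p=O(\eta^{p/2}\langle x\rangle^p). \tag{11}$$
These bounds also hold for $t=0$.

By (6),
$$\imath(x,z)=xz-\tfrac\beta2z^2-\log\mathrm{ch}(x)+\log\int\mathrm{ch}(\omega)\phi_\beta(\omega)\,d\omega .$$
The integral lies between $1$ and $(1-\beta)^{-1/2}$. Together with (11), this proves (a) and the density bound in (b).

Since $\mathrm{ch}(x)\to e^{x^2/2}$, the density of $\Pi$ converges to that of $\mathcal N(0,\beta/(1-\beta))$. For fixed $x$ and $t=0$, the variable $z$ converges to $\mathcal N(x,1)$ with all moments. The conditional mean and variance of $\imath$ therefore tend to
$$\tfrac12\big((1-\beta)x^2-\beta-\log(1-\beta)\big)\qquad\text{and}\qquad(1-\beta)^2x^2+\tfrac{\beta^2}2 .$$
Averaging over $x$ by dominated convergence proves (b).

For (c), we use $\operatorname{Var}(z\mid\omega)=1-\bar z^2/k$ to obtain
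$$\mathbb E[(x-\beta z)w\mid\omega]=\eta\Big((1-\beta)\bar z(x-\beta\bar z)+\beta^2\big(1-\tfrac{\bar z^2}k\big)\Big)\ge\eta\Big(\beta^2-|\omega||x-\bar z|-\tfrac{\omega^2}k\Big).$$
Also $\mathbb Ew^2\le\eta+O(\eta^2\langle x\rangle^2)$. Both claims now follow from (11) and the Cauchy–Schwarz inequality. $\square$

### B.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Suppose $\varepsilon_{B_k(A)}(\alpha)\le\varepsilon$. If $\alpha=\infty$, then $\mathrm{Adv}_k(A)\le1-e^{-\varepsilon}\le e^{-L}$. If $\alpha<\infty$, then $R_\alpha\ge\mathrm{KL}$ and Pinsker's inequality give $\mathrm{Adv}_k(A)\le\sqrt{\varepsilon/2}\le e^{-L}$. Theorem 1, with $\lambda$ arbitrarily close to $1$, gives the lower bound.

An $\varepsilon'$-differentially private algorithm has Rényi parameter at most $\alpha\varepsilon'^2/2$ at every finite order $\alpha$ (Bun and Steinke, 2016). The algorithms of Theorem 2 therefore satisfy $\varepsilon_{B_k(A)}(\alpha)\le\varepsilon$ for both finite and infinite $\alpha$. Taking $\lambda$ arbitrarily close to $1$ gives the upper bound. $\square$

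*Proof of Theorem 4.* For part 1, let $X$ be the likelihood ratio of the $(k+j)$-sample laws on two neighboring databases, with norms taken under the second law. Data processing bounds $X$ in $L^{\alpha'}$, and Theorem 1 gives $X\to1$ in $L^1$. By Hölder's inequality, $X\to1$ in $L^\alpha$, uniformly over the databases. The Rényi divergence of order $\alpha$ therefore tends to $0$.

For part 2, take $P_\pm$ from the proof of Theorem 2, and let $A$ sample from $(1-p)P_\pm+pP_\mp$. This is a post-processing of randomized response with flip probability $p$, which gives both privacy bounds for $A$. Its two $k$-sample laws lie pointwise between $BP_+$ and $BP_-$, so $\varepsilon_{B_k(A)}(\infty)\le e^{-L}$.

From $k+j$ samples, the decoder recovers the randomized bit with error $o(1)$. Data processing and the continuity of the binary Rényi divergence give
$$r_\alpha(p)-o(1)\le\varepsilon_{B_{k+j}(A)}(\alpha)\le r_\alpha(p).\qquad\square$$
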